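# Measuring the Effect of Training Data with an Optimal Number of Randomized Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many submodels must be trained to estimate the Shapley values of $N$ training points to $L_2$ error $\varepsilon$ with probability $1-\delta$. Lin et al. (2022) showed that $C(\varepsilon,\delta)\,k\log N$ trainings suffice, for an unspecified $C$, if the utility is monotone *and* at most $k$ values are nonzero. We show that either assumption is enough by itself. Under sparsity alone, the optimal number is $\Theta(\varepsilon^{-2}(k\log(eN/k)+\log(1/\delta)))$. Under monotonicity, $k$ is replaced by $\min\{k,\lceil\varepsilon^{-2}\rceil\}$, so the cost is logarithmic in $N$ even when no value is zero. One estimator attains both rates. It samples its subsets offline and tolerates training noise, while the lower bounds allow adaptive sampling. For monotone utilities evaluated without noise, and $N\ge\varepsilon^{-4}$, we show that adaptivity matters: adaptive estimators need $\Theta(\varepsilon^{-2}\log N)$ trainings, and offline ones need nearly $\varepsilon^{-4}\log N$.

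## 1 Introduction

Data attribution asks which training points are responsible for a behavior of a model, such as a wrong prediction. The Shapley value (SV) answers by averaging each point's effect over subsets of the training set. Each subset examined costs one model training, so the number of subsets decides whether the SV can be used on a large dataset.

For a general bounded utility, the best bound we know of is $O(N\varepsilon^{-2}\log(1/\delta))$ evaluations (Li, Yu and Low, 2026). Lin et al. (2022) avoid the linear dependence on $N$ by estimating a related quantity, the average marginal effect (AME), with a LASSO regression. Their main SV result uses $C(\varepsilon,\delta)k\log N$ evaluations and requires both a monotone utility and a $k$-sparse SV. The factor $C$ passes through an unspecified function of the range of the regression features, and that range diverges as $\varepsilon\to0$. Without monotonicity they obtain only an $L_\infty$ guarantee.

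In this paper we remove each assumption in turn and find the optimal dependence on every parameter. Write

$$
\rho(k)=\frac{k\log(eN/k)+\log(1/\delta)}{\varepsilon^2},\qquad k_\varepsilon=\min\{k,\lceil\varepsilon^{-2}\rceil\}.
$$

| Utilities in $[0,1]$ | Best earlier bound known to us | This paper |
|---|---|---|
| Monotone, $k$-sparse SV | $C(\varepsilon,\delta)k\log N$ | $\Theta(\rho(k_\varepsilon))$ |
| $k$-sparse SV | $O(N\varepsilon^{-2}\log\frac1\delta)$ | $\Theta(\rho(k))$ |
| Monotone | $O(N\varepsilon^{-2}\log\frac1\delta)$ | $\Theta(\rho(\min\{N,\lceil\varepsilon^{-2}\rceil\}))$ |
| Arbitrary | $O(N\varepsilon^{-2}\log\frac1\delta)$ | $\Theta(\varepsilon^{-2}(N+\log\frac1\delta))$ |

*Table 1: Number of evaluations for $L_2$ error $\varepsilon$. The last column allows noisy evaluations.*

Our contributions are these:

- We give an offline estimator that attains every rate in Table 1 (§3).
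- We extend the sparse rate to general AMEs, and give a faster adaptive estimator for monotone utilities evaluated exactly (§4).
- We prove matching lower bounds for Table 1. Without monotonicity, the leading term remains necessary under exact evaluations, up to a cap exponential in $N$ (§5.1).
- We show that offline estimators need nearly $\varepsilon^{-4}\log N$ evaluations even for monotone, Boolean, exactly evaluated utilities (§5.2). This is the most involved proof. It builds a monotone function that imitates training noise at every scale.

## 2 Average Marginal Effect and Shapley Value

### 2.1 Notations

Let $N\ge2$. A *utility* is a function $U:2^{[N]}\to[0,1]$, where $U(S)$ is the expected score of a model trained on $S$. It is *monotone* if $U(S)\le U(S')$ whenever $S\subseteq S'$. An *evaluation* of $S$ returns a fresh sample $Y\in[0,1]$ from an unknown law that depends only on $S$ and has mean $U(S)$. Evaluations are *exact* if $Y=U(S)$.

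An estimator may be randomized, and makes at most $M$ evaluations. It is *offline* if it chooses all subsets before seeing any answer. Offline submodels can be reused to explain many predictions, as in the workflow of Lin et al. An *adaptive* estimator may choose each subset using earlier answers. An estimator is *$(\varepsilon,\delta)$-accurate* on a class if, on every instance in the class, its $L_2$ error is at most $\varepsilon$ with probability at least $1-\delta$.

A vector is $k$-sparse if it has at most $k$ nonzero entries. We write $z_K$ for $z$ with the entries outside $K$ set to zero, and $\sigma_k(z)$ for the $L_2$ distance from $z$ to the $k$-sparse vectors. Logarithms are natural unless marked, and all implied constants are absolute.

### 2.2 Defining the AME and the SV

Let $\mu_p$ be the law of a subset that contains each point independently with probability $p$. Put

$$
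d_n(p)=\mathbb E_{S\sim\mu_p}[U(S\cup\{n\})-U(S\setminus\{n\})].
$$

For a distribution $\mathcal P$ on $[0,1]$, define $\mathrm{AME}(\mathcal P)=\mathbb E_{p\sim\mathcal P}\,d(p)$.

The Shapley value $\mathrm{SV}_n$ is the expected increase of $U$ when $n$ arrives in a uniformly random ordering of $[N]$. It is linear in $U$, and $\sum_n\mathrm{SV}_n=U([N])-U(\emptyset)$. Ordering the points by independent uniform arrival times gives Owen's (1972) formula

$$
\mathrm{SV}=\int_0^1 d(p)\,dp. \tag{1}
$$

### 2.3 A Dimension-Free Connection

For $0<p<1$ and $S\sim\mu_p$, define the features

$$
X_n=\frac{\mathbf 1\{n\in S\}-p}{\sqrt{p(1-p)}}.
$$

They are independent, with mean $0$ and variance $1$. If $Y$ is an evaluation of $S$, conditioning on whether $n\in S$ gives

$$
\mathbb E[(Y-\tfrac12)X]=\sqrt{p(1-p)}\;d(p). \tag{2}
$$

**Proposition 2.1.** *Let $\gamma(t)=\mathbb E[(2Y-1)X]$ at $p=\sin^2t$. For every utility,*

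$$
\mathrm{SV}=\int_0^{\pi/2}\gamma(t)\,dt\qquad\text{and}\qquad\|\gamma(t)\|_2\le1 .
$$

*Proof.* Substitute $p=\sin^2t$ in (1), so that $dp=2\sqrt{p(1-p)}\,dt$, and apply (2). For a unit vector $u$, we have $\langle u,\gamma(t)\rangle\le\mathbb E|\langle u,X\rangle|\le(\mathbb E\langle u,X\rangle^2)^{1/2}=1$. ∎

In particular, for $\eta\le1/4$, the AME under the uniform distribution on $[\eta,1-\eta]$ is within $O(\sqrt\eta)$ of the SV in $L_2$. Lin et al. prove this for monotone utilities, and name the lack of such a bound as their main obstacle in the general case.

## 3 Optimal Sparse SV Estimator

Our main result is the following.

**Theorem 3.1.** *Let $1\le k\le N$, $0<\varepsilon\le1/320$ and $0<\delta\le1/10$. With noisy evaluations, the least number of evaluations of an $(\varepsilon,\delta)$-accurate SV estimator is*

1. *$\Theta(\rho(k))$ for utilities with a $k$-sparse SV;*
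2. *$\Theta(\rho(k_\varepsilon))$ for monotone utilities with a $k$-sparse SV.*

*The upper bounds are attained offline, and the lower bounds hold for adaptive estimators.*

Taking $k=N$ gives the last two rows of Table 1. We prove the upper bounds here and treat the lower bounds in §5.1.

### 3.1 A Thresholding Estimator for the SV

Proposition 2.1 suggests sampling $t$ uniformly. We cut off both ends of its range to keep the features bounded.

> **Algorithm 1.** *Input:* $k$, $M$, and a cutoff $\alpha$.
>
> *Offline phase.* Independently for $m=1,\dots,M$, draw $t_m$ uniformly from $[\alpha,\frac\pi2-\alpha]$ and draw $S_m\sim\mu_{\sin^2t_m}$. Record the features $X^m$ and train a model on $S_m$.
>
> *Online phase.* Obtain the scores $Y_m$ and compute
> $$z=\frac{\pi/2-2\alpha}{M}\sum_{m=1}^M(2Y_m-1)X^m .$$
> Return $\hat\phi=z_A$, where $A$ indexes the $k$ entries of $z$ of largest magnitude.

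Apart from the evaluations, this takes $O(MN)$ time.

**Proposition 3.2.** *Let $0<\varepsilon\le1$, $\alpha=\varepsilon/45$, and $M\ge\alpha^{-2}(k\log(5eN/k)+\log(1/\delta))$. For every utility, with probability at least $1-\delta$,*

$$
\|\hat\phi-\mathrm{SV}\|_2\le\sigma_k(\mathrm{SV})+\varepsilon .
$$

*Proof.* **One direction.** Fix a unit vector $u$. For one sample, put $V=\langle u,X\rangle$ and $W=(2Y-1)V$. Given $t$, the $X_n$ are independent and $|X_n|\le\cot\alpha\le1/\alpha$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$
\mathbb E e^{\pm\alpha V}\le\prod_n(1+\alpha^2u_n^2)\le e^{\alpha^2}.
$$

For $|a|\le1$ and real $y$, we have $e^{ay}-1-ay\le e^{|y|}-1-|y|\le e^y+e^{-y}-2$. Hence, however $Y$ depends on $X$,

$$
\mathbb Ee^{\alpha W}\le1+\alpha\mathbb EW+2(e^{\alpha^2}-1)\le\exp(\alpha\mathbb EW+3\alpha^2).
$$

By Markov's inequality, the mean of $M$ copies of $W$ exceeds $\mathbb EW+4\alpha$ with probability at most $e^{-M\alpha^2}$. So $\Pr[\langle u,z-\mathbb Ez\rangle>2\pi\alpha]\le e^{-M\alpha^2}$.

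**All sparse directions.** For each support of size $k$, take a $\frac12$-net of its unit sphere with at most $5^k$ points. Their union $\mathcal N_k$ satisfies

$$
|\mathcal N_k|\le(5eN/k)^k,\qquad \|y_K\|_2\le2\max_{u\in\mathcal N_k}\langle u,y\rangle\quad\text{for all }y\text{ and }|K|\le k. \tag{3}
$$

Proposition 2.1 gives $\|\mathbb Ez-\mathrm{SV}\|_2\le2\alpha$. Write $\phi=\mathrm{SV}$. By a union bound, with probability at least $1-\delta$,

$$
\|(z-\phi)_K\|_2\le(4\pi+2)\alpha\le\varepsilon/3\qquad\text{for all }|K|\le k .
$$

**Thresholding.** Let $B$ index the $k$ entries of $\phi$ of largest magnitude. Since $|A\setminus B|=|B\setminus A|$, the choice of $A$ gives

$$
\|\phi_{B\setminus A}\|_2\le\|z_{B\setminus A}\|_2+\tfrac\varepsilon3\le\|z_{A\setminus B}\|_2+\tfrac\varepsilon3\le\|\phi_{A\setminus B}\|_2+\tfrac{2\varepsilon}3 .
$$

Including the coordinates outside $A\cup B$ on both sides yields $\|\phi_{A^c}\|_2\le\|\phi_{B^c}\|_2+2\varepsilon/3$. Finally, $\|z_A-\phi\|_2\le\varepsilon/3+\|\phi_{A^c}\|_2$ and $\|\phi_{B^c}\|_2=\sigma_k(\phi)$. ∎

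A $k$-sparse SV has $\sigma_k=0$, which proves the upper bound in Theorem 3.1(1). The proposition also covers approximate sparsity, with no condition on the size of $\sigma_k$.

### 3.2 Monotone Utilities without Sparsity

**Corollary 3.3.** *For monotone utilities with a $k$-sparse SV, $O(\rho(k_\varepsilon))$ offline evaluations suffice. In particular, $O(\varepsilon^{-4}\log N+\varepsilon^{-2}\log(1/\delta))$ suffice for all monotone utilities.*

*Proof.* The entries of the SV are nonnegative and sum to at most $1$. If the $s$ largest sum to $a$, the others are each at most $a/s$ and sum to at most $1-a$. Thus $\sigma_s(\mathrm{SV})^2\le a(1-a)/s\le1/(4s)$. For either possible value of $k_\varepsilon$, we get $\sigma_{k_\varepsilon}(\mathrm{SV})\le\varepsilon/2$. Apply Proposition 3.2 with $k_\varepsilon$ and $\varepsilon/2$. ∎

## 4 Extensions

### 4.1 General AMEs

For a $k$-sparse AME, Lin et al. use $C^2v\,\varepsilon^{-2}k\log N$ evaluations. Here $v=\mathbb E_{\mathcal P}[1/(p(1-p))]$, and $C$ depends on $\delta$ and on the range of the features. Let

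$$
\kappa=\mathbb E_{\mathcal P}\big[(p(1-p))^{-1/2}\big].
$$

Then $\kappa^2\le v$, and $\kappa$ can be finite when $v$ is not. For the uniform distribution, $\kappa=\pi$.

**Proposition 4.1.** *If $\kappa<\infty$ and $\varepsilon\le1$, there is an $(\varepsilon,\delta)$-accurate offline estimator of a $k$-sparse $\mathrm{AME}(\mathcal P)$ that uses $O(\kappa^2\rho(k))$ evaluations.*

*Proof.* We use the median-of-means method (see Lugosi and Mendelson, 2019). Draw $p$ from the law with density $1/(\kappa\sqrt{p(1-p)})$ relative to $\mathcal P$, draw $S\sim\mu_p$, and put $Z=\kappa(Y-\frac12)X$. By (2), $\mathbb EZ=\mathrm{AME}$. Also, $\mathbb E\langle u,Z\rangle^2\le\kappa^2/4$ for unit $u$.

Let $\mathcal N=\mathcal N_{\min\{2k,N\}}$. Take $J=\lceil8\log(|\mathcal N|/\delta)\rceil$ batches of $\lceil16\kappa^2/\varepsilon^2\rceil$ samples. By Chebyshev's inequality, a batch mean of $\langle u,Z\rangle$ errs by more than $\varepsilon/4$ with probability at most $1/4$. By Hoeffding's inequality, the median $m(u)$ of the batch means does so with probability at most $e^{-J/8}$.

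So with probability at least $1-\delta$, the vector $\beta=\mathrm{AME}$ satisfies $|\langle u,\beta\rangle-m(u)|\le\varepsilon/4$ for all $u\in\mathcal N$. Return any $k$-sparse $\beta$ that satisfies these constraints. By (3), it is within $\varepsilon$ of the AME. ∎

Unlike Algorithm 1, this estimator takes time exponential in $k$.

### 4.2 Adaptive Design

With exact evaluations of a monotone utility, one can sample a point with probability proportional to its SV. This combines classical pivot sampling (Mann and Shapley, 1960) with a random threshold and binary search.

**Proposition 4.2.** *For monotone utilities and $\varepsilon\le 1$, $O(\varepsilon^{-2}\log(e/\delta)\log N)$ adaptive exact evaluations suffice.*

*Proof.* Evaluate $D=U([N])-U(\emptyset)$, and return $0$ if $D=0$. Otherwise, draw a random ordering and a uniform $\tau\in(U(\emptyset),U([N])]$. Binary search finds the first point whose arrival brings the utility to at least $\tau$, using at most $\lceil\log_2N\rceil$ evaluations. This point is $n$ with probability $\mathrm{SV}_n/D$.

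Repeat $r$ times and return $D$ times the empirical distribution. The mean squared $L_2$ error is at most $1/r$, and changing one sample changes the error by at most $\sqrt2/r$. By McDiarmid's inequality, the error is at most $(1+\sqrt{\log(1/\delta)})/\sqrt r$ with probability at least $1-\delta$. ∎

## 5 Lower Bounds

### 5.1 Optimality of the Rates

**Proposition 5.1.** *The lower bounds in Theorem 3.1 hold. Moreover, for $k\ge2$, every $(\varepsilon,\delta)$-accurate adaptive estimator for the class in Theorem 3.1(1) needs*

$$
\Omega\big(\min\{\varepsilon^{-2}k\log(eN/k),\;2^{N/6}\}\big)
$$

*evaluations even when they are exact.*

Some exponential cap is unavoidable, since $2^N$ exact evaluations determine $U$. At $k=N$, the proposition shows that the $N/\varepsilon^2$ dependence of existing general estimators is optimal below the cap.

The proof, in Appendix A, hides one important point in each of several blocks. For exact evaluations, we freeze the noise into the utility. We then restore exact sparsity by a correction that the estimator is unlikely to encounter.

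### 5.2 The Cost of Offline Sampling

Proposition 4.2 beats the rate $\varepsilon^{-4}\log N$ by using both adaptivity and exactness. By Theorem 3.1, adaptivity alone gains nothing. The next result shows that exactness alone gains very little.

**Theorem 5.2.** *There is an $\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$, $N\ge\varepsilon^{-4}$ and $\delta=1/10$. Put $T=\varepsilon^{-4}\log N$. For monotone utilities, the least number of exact evaluations of an $(\varepsilon,\delta)$-accurate SV estimator is*

1. *$\Theta(\varepsilon^{-2}\log N)$ for adaptive estimators;*
2. *$O(T)$ and $\Omega(T/\log^3T)$ for offline estimators.*

*Both lower bounds hold for $\{0,1\}$-valued utilities that depend on at most $\varepsilon^{-2}$ points.*

The proof is in Appendix B. Freezing independent noise would destroy monotonicity. Noise that varies slowly can be made monotone, but an estimator can cancel it by comparing nearby subsets. We therefore add a monotone noise term for each scale of Hamming distance, and threshold the sum. An entropy argument bounds the information available at all scales together, for any choice of subsets.

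We do not close the factor $\log^3T$. We also do not determine the exact-evaluation rate for monotone utilities with $k\ll\varepsilon^{-2}$.

## 6 Related Work

The closest work is Lin et al. (2022), from which we take the problem, the offline workflow, and the ideas of truncating and reweighting the inclusion probability. They improved on the $O(N\log\log N)$ compressive sensing rate of Jia et al. (2019).

Later guarantees for general utilities are at least linear in $N$. Li and Yu (2024) obtain $O(N\varepsilon^{-2}\log(N/\delta))$, and Li, Yu and Low (2026) remove the $N$ from the logarithm. Musco and Witter (2025) and Chen et al. (2025) analyze regression estimators. The subset-size law proportional to $(s(N-s))^{-1/2}$, used in several of these papers, is the discrete form of the arcsine law in Algorithm 1. The truncated arcsine law with normalized scores also underlies the fingerprinting codes of Tardos (2003), and thresholding is standard for sparse means (Donoho and Johnstone, 1994). What we add on the upper-bound side is the sharp analysis under weaker assumptions.

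For voting games, Bachrach et al. (2010) and Ushioda, Tanaka and Matsui (2021) analyze sampling estimators, and the former also give lower bounds for a single power index. Uribarri and Matakos (2026) prove lower bounds for *exact* SV computation under bounded interaction order. We know of no earlier matching bounds for $L_2$ estimation in the classes of Table 1.

Our block argument follows the Assouad–Fano method (Yu, 1997). Arias-Castro, Candès and Davenport (2013) show a similar limit on adaptivity in noisy sparse recovery. Random monotone functions serve as hard instances in property testing (Belovs and Blais, 2016). Appendix B uses bit sampling (Indyk and Motwani, 1998), the entropy argument from correlation rounding (Raghavendra and Tan, 2012), and a comparison of divergences of the kind in Birgé and Massart (1998). We prove the forms we need.

## A Proof of Proposition 5.1

Write $\mathrm{kl}(a\|b)$ for the KL divergence between Bernoulli laws. We use the bound $\mathrm{kl}(a\|b)\le(a-b)^2/(b(1-b))$.

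### A.1 A General Bound

For $1\le s\le N/2$, fix $s$ disjoint blocks of $B=\lfloor N/s\rfloor\ge2$ points. Let $\theta=(\theta_1,\dots,\theta_s)$ consist of one independent uniform point from each block.

Given an estimate $\hat\phi$, let $\hat\theta_j$ maximize $|\hat\phi_n|$ over block $j$. Suppose that the SV vanishes on this block except at $\theta_j$, where it has magnitude $b$. If $\hat\theta_j\ne\theta_j$, then with $a=|\hat\phi_{\theta_j}|$, the squared error on the block is at least

$$
a^2+(b-a)^2\ge b^2/2. \tag{4}
$$

**Lemma A.1.** *Let $h=20\varepsilon/\sqrt s$. Suppose that utilities $V_\theta$ with values in $[\frac14,\frac34]$ satisfy:*

1. *$\mathrm{SV}(V_\theta)$ has magnitude at least $h/4$ at each $\theta_j$, and is zero elsewhere.*
2. *For each $j$, there is a utility $V_\theta^{(j)}$ with values in $[\frac14,\frac34]$ that does not depend on $\theta_j$ and is pointwise within $h$ of $V_\theta$.*

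*If an adaptive estimator makes $M\le(\log B)/(32h^2)$ evaluations with $\mathrm{Bernoulli}(V_\theta(S))$ answers, then its error exceeds $\varepsilon$ with probability at least $1/7$.*

*Proof.* Fix $j$. Let $P$ and $Q$ be the joint laws of $\theta$ and the estimator's run when the answers come from $V_\theta$ and $V_\theta^{(j)}$, respectively. The chain rule gives $\mathrm{KL}(P\|Q)\le\frac{16}3Mh^2\le\frac16\log B$. Also, $Q(\hat\theta_j=\theta_j)=1/B$.

We have $\mathrm{kl}(\frac34\|\frac1B)>\frac16\log B$. Indeed, the left side exceeds $0.13$ for $B=2$, and is at least $\frac34\log B-0.57$ for $B\ge3$. By data processing, $P(\hat\theta_j=\theta_j)\le3/4$.

The fraction of wrong blocks thus has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. In that case (4) gives a squared error of at least $sh^2/256>\varepsilon^2$. ∎

Since $eN/s\le e(B+1)\le B^4$, the threshold $(\log B)/(32h^2)$ is $\Omega(\varepsilon^{-2}s\log(eN/s))$.

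### A.2 Monotone Utilities

Take $s=\min\{k,\lfloor N/2\rfloor,\lfloor(80\varepsilon)^{-2}\rfloor\}$, so that $s\le k_\varepsilon$, $s=\Omega(k_\varepsilon)$ and $sh\le1/4$. Let

$$
V_\theta(S)=\tfrac12+h\sum_j\mathbf 1\{\theta_j\in S\}.
$$

This utility is monotone and gives each $\theta_j$ the value $h$. Dropping term $j$ defines $V_\theta^{(j)}$. Lemma A.1 gives $M=\Omega(\varepsilon^{-2}k_\varepsilon\log(eN/k_\varepsilon))$.

For the dependence on $\delta$, consider the utilities $\frac12$ and $\frac12+3\varepsilon\mathbf 1\{1\in S\}$ with Bernoulli answers. An accurate estimator distinguishes them, with each error probability at most $\delta$. The divergence between the runs is at most $48M\varepsilon^2$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $M\ge\log(1/(4\delta))/(48\varepsilon^2)$.

Together these bounds prove the lower bound in Theorem 3.1(2). They also prove it in Theorem 3.1(1) when $k=1$ or $N<4$, since then $k_\varepsilon=k$.

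### A.3 Non-monotone Utilities

Let $k\ge2$ and $N\ge4$. This construction needs only $\varepsilon\le1/160$. Let $s$ be the largest even integer at most $\min\{k,N/2\}$, so $s\ge k/4$. Call $S$ *central* if $N/4\le|S|\le3N/4$, and let $\psi$ clip its argument to $[-\frac14,\frac14]$. Define

$$
V_\theta(S)=\tfrac12+\mathbf 1\{S\text{ central}\}\;\psi\Big(h\sum_{j=1}^s(-1)^j\,\mathbf 1\{\theta_j\in S\}\Big). \tag{5}
$$

Dropping term $j$ gives condition 2 of Lemma A.1.

For condition 1, exchange $\theta_{2j-1}$ and $\theta_{2j}$ for all $j$ at once. This turns $V_\theta$ into $1-V_\theta$. So all other points have value zero, and $\mathrm{SV}_a=-\mathrm{SV}_b$ for $a=\theta_{2j}$ and $b=\theta_{2j-1}$.

Subtracting two coordinates of (1) gives the identity, also used by Jia et al. (2019),

$$
\mathrm{SV}_a-\mathrm{SV}_b=\mathbb E[V_\theta(S\cup\{a\})-V_\theta(S\cup\{b\})].
$$

Here $p$ is uniform, and $S$ contains each point other than $a,b$ with probability $p$. Let $y$ be the argument of $\psi$ in (5) at $S$. The difference inside the expectation is $\psi(y+h)-\psi(y-h)\ge0$ when $S\cup\{a\}$ is central, and zero otherwise. Since $h\le1/8$, it equals $2h$ when $S\cup\{a\}$ is central and $|y|\le1/8$.

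The size $|S|+1$ is uniform on $\{1,\dots,N-1\}$, so $S\cup\{a\}$ is central with probability at least $1/2$. Given $p$, the variable $y$ has mean zero and variance at most $sh^2/4=100\varepsilon^2$. Hence $\Pr[|y|>1/8]\le6400\varepsilon^2\le1/4$. It follows that $\mathrm{SV}_a\ge h/4$.

Lemma A.1 and the two-point bound of §A.2 now give the lower bound in Theorem 3.1(1).

### A.4 Exact Evaluations

At least one evaluation is always needed, so we may assume that $N$ exceeds a large constant. Consider an accurate estimator that makes $M\le2^{N/6}$ exact evaluations. Use the family (5), built with $2\varepsilon$ in place of $\varepsilon$.

**Freezing the noise.** Independently for each central $S$, let $U'(S)$ be $3/4$ with probability $V_\theta(S)$, and $1/4$ otherwise. Put $U'(S)=1/2$ for all other $S$. Given $\theta$, we have $\mathbb EU'=\frac14+\frac12V_\theta$, so

$$
\zeta=\tfrac12\mathrm{SV}(V_\theta)-\mathrm{SV}(U')
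$$

has mean zero. Its entries sum to zero, because both utilities equal $1/2$ at $\emptyset$ and at $[N]$.

The coefficient of $U'(S)$ in $\mathrm{SV}_n(U')$ has magnitude at most $1/\binom N{|S|}$. For central sizes $j$, we have $\binom Nj\ge2^{N/2}$. This follows by symmetry from $\binom Nj\ge(N/j)^j\ge2^{N/2}$ on $[N/4,N/2]$. Therefore $\mathbb E\zeta_n^2\le N2^{-N/2}$. By Markov's inequality, with probability at least $0.99$,

$$
\|\zeta\|_1\le100N^{3/2}2^{-N/4}. \tag{6}
$$

**Restoring sparsity.** Fix disjoint sets $D_1,D_2$ of size $m=\lfloor N/5\rfloor$ and a point $o$ outside both. Let $c^2$ agree with $\zeta$ on $D_1$, equal $-\sum_{n\in D_1}\zeta_n$ at $o$, and vanish elsewhere. Let $c^1=\zeta-c^2$. Each $c^r$ sums to zero, vanishes on $D_r$, and satisfies $\|c^r\|_1\le2\|\zeta\|_1$.

For $r=1,2$, draw an independent uniform subset $R_r\subseteq D_r$, and define

$$
g_r(S)=\frac{\mathbf 1\{S\cap D_r=R_r\}}{\beta_r}\sum_{n\in S}c^r_n,\qquad
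\beta_r=\int_0^1p^{|R_r|}(1-p)^{m-|R_r|}\,dp\ge\frac{2^{-m}}{m+1}.
$$

By (1), $\mathrm{SV}_n(g_r)=c_n^r$ for $n\notin D_r$. For $n\in D_r$, the marginal effect $d_n(p)$ is a multiple of $p\sum_{n'}c^r_{n'}=0$. Thus $\mathrm{SV}(g_r)=c^r$, and $U=U'+g_1+g_2$ has the $k$-sparse Shapley value $\frac12\mathrm{SV}(V_\theta)$.

Under (6) and for large $N$, we have $|g_1+g_2|\le4(m+1)2^m\|\zeta\|_1\le1/4$. So $U$ takes values in $[0,1]$ and belongs to the class.

**The reduction.** Run the estimator on $U'$, stopping it after $M$ evaluations. Its subsets are independent of $R_1$ and $R_2$. So the probability that one of them has $S\cap D_r=R_r$ for some $r$ is at most $2M2^{-m}\le0.01$. If none does, the run coincides with the run on $U$.

Hence twice the output is within $2\varepsilon$ of $\mathrm{SV}(V_\theta)$ with probability at least $0.88>6/7$. The run on $U'$ can be simulated from at most $M$ Bernoulli evaluations of $V_\theta$, by storing the answer for each subset. Lemma A.1 gives $M=\Omega(\varepsilon^{-2}k\log(eN/k))$. ∎

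## B Proof of Theorem 5.2

The upper bounds are Proposition 4.2 and Corollary 3.3.

### B.1 Adaptive Estimators

Use the blocks of §A.1 with $s=\lfloor1/(4\varepsilon^2)\rfloor$, so that $B\ge\sqrt N$. Let $U(S)=1$ if $S$ contains every $\theta_j$, and $U(S)=0$ otherwise. Each $\theta_j$ has value $1/s$. By (4), an estimate with error at most $\varepsilon$ is wrong in at most $2s^2\varepsilon^2\le s/2$ blocks.

For fixed internal randomness, the estimator has at most $2^M$ possible outputs. Each is right in at least $s/2$ blocks with probability at most $2^sB^{-s/2}$. Hence $2^{M+s}B^{-s/2}\ge0.9$, which gives $M=\Omega(\varepsilon^{-2}\log N)$ for small $\varepsilon_0$.

### B.2 A Hard Utility for Offline Estimators

Let $L$ be the largest integer such that $s:=L2^L\le1/(128\varepsilon^2)$. Then $s\ge1/(512\varepsilon^2)$. Draw points $\theta_1,\dots,\theta_s$ and $a_1,\dots,a_{2^L-1}$ independently and uniformly from $[N]$. Identify subsets with vectors $x\in\{0,1\}^N$. For $0\le\ell\le L$, put

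$$
z_\ell(x)=(x_{a_1},\dots,x_{a_{2^\ell-1}}),\qquad w_\ell=2^{L-\ell}.
$$

For each $1\le\ell\le L$ and each pattern $z\in\{0,1\}^{2^\ell-1}$, draw an independent $\xi_\ell(z)$ with density $g(y)=2\sin^2(\pi y)$ on $[0,1]$. Draw an independent uniform $\tau\in[0,2s]$. Writing $|z|$ for the number of ones in $z$, define

$$
F(x)=\sum_{j=1}^sx_{\theta_j}+\sum_{\ell=1}^Lw_\ell\Big(|z_\ell(x)|+\xi_\ell(z_\ell(x))\Big),\qquad U(x)=\mathbf 1\{F(x)\ge\tau\}.
$$

If adding a point changes $z_\ell$, then $|z_\ell|$ rises by at least $1$ while $\xi_\ell$ falls by at most $1$. So $F$ and $U$ are monotone. They depend on fewer than $2s$ points, and $0\le F\le s+L2^L=2s$.

**Lemma B.1.** *Let $\Lambda$ index the $3s$ largest entries of the output of an $(\varepsilon,1/10)$-accurate estimator. Then $\Pr[\theta_1\in\Lambda]\ge1/10$.*

*Proof.* The sampled points are distinct with probability at least $1-2s^2/N\ge0.99$. Condition on such points and on $\xi$. By symmetry, all $\theta_j$ have the same Shapley value $\phi_*$, and $0\le s\phi_*\le1$. Since $\mathbb E_\tau U=F/(2s)$, linearity gives $\mathbb E_\tau[s\phi_*]=1/2$. So $\phi_*\ge1/(4s)$ with conditional probability at least $1/3$.

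With probability at least $0.33-0.1>1/5$, these events hold and the error is at most $\varepsilon$. Then at most $64s^2\varepsilon^2\le s/2$ coordinates have error $1/(8s)$ or more. So fewer than $3s$ estimates exceed $1/(8s)$, and they include those of at least $s/2$ of the $\theta_j$. Hence $\sum_j\Pr[\theta_j\in\Lambda]\ge s/10$. The terms of this sum are equal by symmetry. ∎

Now let the estimator be offline, and fix its internal randomness so that $\Pr[\theta_1\in\Lambda]\ge1/10$ still holds. Its subsets $x^1,\dots,x^M$ are then deterministic. Write $i=\theta_1$. From here on we do not condition on the points being distinct.

### B.3 A Tree of Subsets

For $0\le\ell\le L$, partition $[M]$ into *cells* of level $\ell$ according to the value of $z_\ell(x^m)$. Let the cells of level $L+1$ be the singletons. The partitions are nested, and form a tree whose root is the only cell of level $0$. Cells at different levels count as different nodes.

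Let $b(C)$ be the majority value of $x^m_i$ over $m\in C$, with ties broken as $0$. Let $C_\ell(m)$ be the level-$\ell$ cell containing $m$, and put

$$
D_\ell=\#\{m:x^m_i\ne b(C_\ell(m))\}.
$$

**Lemma B.2.** *For any $x^1,\dots,x^M$, we have $\sum_{\ell=0}^L2^\ell\,\mathbb ED_\ell\le M\log_2M$.*

*Proof.* Extend $a=(a_t)$ to an infinite independent uniform sequence, and let $J$ be independent and uniform on $[M]$. Measuring entropy in bits, put

$$
H_t=H\big(x^J_{a_t}\mid x^J_{a_1},\dots,x^J_{a_{t-1}},a\big).
$$

The chain rule gives $\sum_tH_t\le\log_2M$. The sequence $H_t$ is nonincreasing, because the $a_t$ are exchangeable and conditioning reduces entropy. Hence $\sum_\ell2^\ell H_{2^\ell}\le2\log_2M$.

The tuple $(a_1,\dots,a_{2^\ell-1},i)$ has the same law as $(a_1,\dots,a_{2^\ell})$. A Bernoulli($q$) variable has entropy at least $2\min\{q,1-q\}$. Applying this in each cell gives $\mathbb ED_\ell\le\frac M2H_{2^\ell}$. Multiply by $2^\ell$ and sum. ∎

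For a non-root cell $C$, let $\Delta(C)=b(C)-b(\text{parent of }C)\in\{-1,0,1\}$. Call $C$ *shifted* if $\Delta(C)\ne0$. At least half the members of a shifted cell disagree with the majority value of its parent. Therefore

$$
\sum_{C\text{ shifted, of level }\ell}|C|\le2D_{\ell-1}. \tag{7}
$$

Give each cell $C$ of level $\ell$ a label, where $m$ is any member of $C$:

$$
W(C)=\begin{cases}b(C)&\ell=0,\\ \Delta(C)+w_\ell\,\xi_\ell(z_\ell(x^m))&1\le\ell\le L,\\ \Delta(C)&\ell=L+1.\end{cases}
$$

Let $\omega=(a,\theta_2,\dots,\theta_s,\tau)$, which is independent of $i$. Given $(\omega,i)$, the labels are independent, because different cells use different variables $\xi_\ell(z)$. The shifts telescope along each path from the root, so

$$
F(x^m)=G(m)+\sum_{\ell=0}^{L+1}W(C_\ell(m)),\qquad G(m)=\sum_{j\ge2}x^m_{\theta_j}+\sum_{\ell=1}^Lw_\ell|z_\ell(x^m)| .
$$

Here $G$ depends only on $\omega$. For $1\le\ell\le L+1$, let $F_\ell(m)=G(m)+\sum_{r<\ell}W(C_r(m))$. The omitted shifts sum to $x_i^m-b(C_{\ell-1}(m))$. Hence

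$$
|F(x^m)-F_\ell(m)|\le1+\sum_{r=\ell}^Lw_r=2^{L+1-\ell}=:R_\ell. \tag{8}
$$

### B.4 Revealing Only the Labels That Matter

Given $\omega$, reveal the root label and declare every $m\in[M]$ *open*. For $\ell=1,\dots,L+1$:

1. Close each open $m$ with $|F_\ell(m)-\tau|>R_\ell$, and record the answer $\mathbf 1\{F_\ell(m)\ge\tau\}$.
2. Reveal, in a fixed order, the labels of the level-$\ell$ cells that contain an open index.

For an index still open at the end, all labels on its path are known, and we record $\mathbf 1\{F(x^m)\ge\tau\}$.

Each step uses only $\omega$ and labels already revealed. By (8), every recorded answer equals $U(x^m)$. So $\Lambda$ is a function of $\omega$ and the revealed labels.

Let $K_\ell$ be the number of shifted level-$\ell$ cells that are revealed. Neither the shifts nor $F_\ell(m)$ depend on $\tau$. Given all variables except $\tau$, an index is therefore open after step 1 of round $\ell$ with probability at most $2R_\ell/(2s)$. By (7),

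$$
\mathbb EK_\ell\le\frac{2R_\ell}{s}\,\mathbb ED_{\ell-1}. \tag{9}
$$

### B.5 The Information in the Revealed Labels

Let $\nu_{\ell,\Delta}$ be the law of a level-$\ell$ label with shift $\Delta$. Put $\eta=1/(2M(L+1))$ and

$$
q_\ell=(1-\eta)\nu_{\ell,0}+\tfrac\eta2(\nu_{\ell,1}+\nu_{\ell,-1}).
$$

**Lemma B.3.** *For $1\le\ell\le L+1$,*

$$
\mathrm{KL}(\nu_{\ell,0}\|q_\ell)\le2\eta,\qquad\mathrm{KL}(\nu_{\ell,\pm1}\|q_\ell)\le\frac{16\pi^2\,(3+\log(2/\eta))}{R_\ell^2}.
$$

*Proof.* The first divergence is at most $-\log(1-\eta)\le2\eta$.

For the second, write $\mathsf h^2(\nu,q)=\int(\sqrt{d\nu}-\sqrt{dq})^2$. Extended by zero, $\sqrt g$ is absolutely continuous on $\mathbb R$, and its derivative has $L_2$ norm $\pi$. Translating it by $y$ therefore moves it by at most $\pi|y|$ in $L_2$. For $\ell\le L$ this gives

$$
\mathsf h^2(\nu_{\ell,\Delta},\nu_{\ell,\Delta'})\le4\pi^2/w_\ell^2=16\pi^2/R_\ell^2 .
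$$

The final bound also holds for $\ell=L+1$, since $\mathsf h^2\le2$ and $R_{L+1}=1$. By convexity, it holds for $\mathsf h^2(\nu_{\ell,\pm1},q_\ell)$ as well.

Next, for $r=u^2$ with $u\ge0$,

$$
r\log r-r+1\le(3+\max\{0,\log r\})(u-1)^2 .
$$

For $u\le1$, the inequality $\log u\le u-1$ bounds the left side by $(2u+1)(u-1)^2$. For $u\ge1$, write the left side as $(u-1)^2\log r+2(2u-1)\log u-u^2+1$. The inequality $2\log u\le u-1/u$ then bounds it by $(\log r+1+1/u)(u-1)^2$.

Apply this with $r=d\nu_{\ell,\pm1}/dq_\ell\le2/\eta$, and integrate against $q_\ell$. ∎

### B.6 Conclusion of the Proof

Let $P$ be the joint law of $\omega$, $i$ and the revealed labels. Define $Q$ by keeping the law of $(\omega,i)$ and running the procedure of §B.4 on substitute labels. These are a fair bit at the root and independent draws from $q_\ell$ at level $\ell$. Under $Q$, compute $\Lambda$ from the recorded answers. It is then independent of $i$, so $Q(i\in\Lambda)=3s/N\le N^{-1/2}$. Lemma B.1 and data processing give

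$$
\mathrm{KL}(P\|Q)\ge P(i\in\Lambda)\log\frac1{Q(i\in\Lambda)}-\log2\ge\frac{\log N}{20}-\log2. \tag{10}
$$

For an upper bound, apply the chain rule in the order of revelation. The next cell $C$ is determined by $\omega$ and the earlier labels. Under $P$, given these and $i$, its label has law $\nu_{\ell,\Delta(C)}$.

The root contributes $\log2$. The unshifted cells contribute at most $2\eta M(L+1)=1$ in total. By Lemma B.3, (9) and Lemma B.2, the shifted cells contribute at most

$$
\begin{aligned}
16\pi^2\Big(3+\log\frac2\eta\Big)\sum_{\ell=1}^{L+1}\frac{\mathbb EK_\ell}{R_\ell^2}
&\le\frac{32\pi^2(3+\log(2/\eta))}{s\,2^L}\sum_{\ell=1}^{L+1}2^{\ell-1}\,\mathbb ED_{\ell-1}\\
&\le\frac{32\pi^2(3+\log(2/\eta))\,L\,M\log_2M}{s^2}.
\end{aligned}
$$

We may assume $M\le T$. Then $L$, $\log M$ and $\log(2/\eta)$ are all $O(\log T)$. Since $s=\Omega(\varepsilon^{-2})$,

$$
\mathrm{KL}(P\|Q)\le2+O(\varepsilon^4M\log^3T).
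$$

For small $\varepsilon_0$ we have $\log N\ge120$. Comparing with (10) gives $\varepsilon^4M\log^3T=\Omega(\log N)$, that is, $M=\Omega(T/\log^3T)$. ∎
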